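# Variational Autoencoders and Nonlinear ICA: Identifiability Without Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep latent-variable model can fit the data perfectly and still have the wrong latent variables. Khemakhem, Kingma, Monti and Hyvärinen showed that when the prior is an exponential family conditioned on an observed variable, the data determine its sufficient statistics up to an invertible affine map. We give a simpler proof of this theorem. The proofs known to us carry densities through the mixing function, and then cancel the volume factor that this creates. We instead use one of the noise-free data distributions as the reference measure, so that no such factor arises. The theorem then follows from the uniqueness of characteristic functions and of densities, with no derivatives and no auxiliary lemmas. As a separate result, we obtain identifiability up to permutation by a single argument that needs continuity in place of smoothness.

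## 1 INTRODUCTION

Variational autoencoders (VAEs) and nonlinear independent component analysis (ICA) both describe data as a nonlinear function of latent variables. In general, the distribution of the data does not determine those variables, even when they are independent (Hyvärinen and Pajunen, 1999). The situation changes if their distribution depends on something we observe, such as a time segment or a label (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019).

The main theorem of Khemakhem et al. (2020, Theorem 1) makes this precise for the identifiable VAE (iVAE), which allows noise and fewer latent than observed dimensions. Its proof computes the density of the noise-free data from the volume of a rectangular Jacobian, removes the noise, and subtracts log-densities to get an affine relation. A lemma on derivatives of sufficient statistics and a second Jacobian computation then show that the relation is invertible.

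Later work simplified parts of this argument. Lachapelle et al. (2022, 2024) use finite differences for the invertibility, but assume a diffeomorphic mixing function. Xi and Bloem-Reddy (2023) allow measurable mixing functions, within a general theory of isomorphisms between latent spaces. Both construct a map from one latent space to the other and transport densities along it.

Here we show that neither the map nor the transport is needed. The noise-free data already form an exponential family with respect to one of their own distributions, and two models that fit the data are two descriptions of this one family. The classical argument for the uniqueness of minimal representations (Barndorff-Nielsen, 1978, Section 8.1) then applies, and takes only a few lines to give in full. The individual ingredients are standard. Our contribution is to show that they suffice for the whole theorem.

## 2 LATENT VARIABLE MODELS WITH CONDITIONAL PRIORS

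### 2.1 Definition of the model

We observe $x\in\mathbb R^d$ and an auxiliary variable $u$. The iVAE model with parameters $\theta=(f,T,\lambda)$ is

$$x=f(z)+\varepsilon, \tag{1}$$

$$p(z\mid u)=\prod_{i=1}^n\frac{Q_i(z_i)}{C_i(u)}\exp\langle\lambda_i(u),T_i(z_i)\rangle . \tag{2}$$

The latent vector $z$ lies in $\mathbb R^n$, with $n\le d$. The sufficient statistics $T_i$ and natural parameters $\lambda_i$ take values in $\mathbb R^k$, the $Q_i\ge0$ are base densities, and the $C_i(u)$ are normalizing constants. The noise $\varepsilon$ is independent of $(z,u)$, and may be zero.

We compare $\theta$ with a second model $\tilde\theta$ that has the same dimensions and the same noise distribution. Everything belonging to the second model carries a tilde. Its base densities may differ from those of the first.

### 2.2 The choice of reference measure

To write the density of $f(z)$ with respect to volume, we must know how $f$ distorts volume. This is where Jacobians enter the theory.

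However, changing $u$ only reweights the prior by a function of $T(z)$. When $f$ is injective, that weight can be read off from $f(z)$, so the distribution of $f(z)$ is reweighted in the same way. Densities taken with respect to the distribution of $f(z)$ at one fixed value $u_0$ are therefore explicit, whatever the geometry of $f$.

## 3 IDENTIFIABILITY THEORY

This section states the results. They are proved in Supplementary Material A.

**Notations.** The domain of $f$ is an open set $\mathcal Z\subset\mathbb R^n$ carrying the prior, and $\mathcal X=f(\mathcal Z)$. We stack the $T_i(z_i)$ into $T(z)\in\mathbb R^{nk}$ and the $\lambda_i(u)$ into $\lambda(u)\in\mathbb R^{nk}$. The priors (2) have the same null sets for all $u$, so "almost surely" is unambiguous.

All sets and maps are Borel. For $\mathcal X$ and $f^{-1}$ this is automatic, because an injective Borel map on $\mathcal Z$ sends Borel sets to Borel sets (Kechris, 1995, Corollary 15.2). We call a model *continuous* if its prior is positive on $\mathcal Z$ and the maps $T$, $f$ and $f^{-1}$ are continuous.

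### 3.1 General result

**Definition 1.** We write $\theta\sim_A\tilde\theta$ on a set $E\subset\mathcal X\cap\tilde{\mathcal X}$ if there are an invertible $nk\times nk$ matrix $A$ and a vector $c$ such that

$$T(f^{-1}(x))=A\,\tilde T(\tilde f^{-1}(x))+c \tag{3}$$

for all $x\in E$. We write $\sim_P$ if, in addition, $A$ has exactly one nonzero $k\times k$ block in each block row and each block column.

**Theorem 1** (Khemakhem et al., 2020). *Suppose that $\theta$ and $\tilde\theta$ give the same distribution of $x$ for each $u$, and that:*

*(i) The characteristic function $\varphi_\varepsilon$ of the noise is nonzero almost everywhere.*

*(ii) The maps $f$ and $\tilde f$ are injective.*

*(iii) Each $T_i$ is minimal: $\langle\alpha,T_i(z_i)\rangle$ is almost surely constant only for $\alpha=0$.*

*(iv) For some $u_0,\dots,u_{nk}$, the matrix $L$ with columns $L_l=\lambda(u_l)-\lambda(u_0)$, $1\le l\le nk$, is invertible.*

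*Then $\theta\sim_A\tilde\theta$ on a set that contains $f(z)$ almost surely. If both models are continuous, then $\theta\sim_A\tilde\theta$ on all of $\mathcal X\cap\tilde{\mathcal X}$, that is, wherever both sides of (3) are defined.*

As in the original, (iii) and (iv) concern the first model only. Our (iii) is weaker than the original assumption, which also asks for differentiability almost everywhere. The original writes (3) for every $x$ in a common image $\mathcal X$. Without some continuity this can fail on a null set, which is why the conclusion has two parts. Supplementary Material A.1.3 compares the two statements.

### 3.2 Resolving the linear indeterminacy

Khemakhem et al. (2020, Theorems 2 and 3) go on to reduce $\sim_A$ to $\sim_P$ under smoothness assumptions, with separate proofs for $k\ge2$ and $k=1$. Derivatives can be avoided here too, and one proof covers both cases. This result plays no part in the proof of Theorem 1.

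**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that:*

*(2.i) Both models are continuous, $\mathcal X=\tilde{\mathcal X}$, and $\mathcal Z$ is a product of open intervals, for example $\mathbb R^n$.*

*(2.ii) No function $\langle\alpha,T_i\rangle$ with $\alpha\neq0$ is constant on a nonempty open interval.*

*(2.iii) Either $k\ge2$, or $k=1$ and no $T_i$ is strictly monotonic.*

*Then $\theta\sim_P\tilde\theta$ on $\mathcal X$. Moreover, there is a permutation $\pi$ such that component $\pi(i)$ of $\tilde f^{-1}(f(z))$ depends only on $z_i$.*

Assumption (2.ii) follows from the "strongly exponential" condition used in the original proofs. Theorem 2 applies, for instance, to invertible networks with leaky ReLU activations, which are not differentiable everywhere.

## 4 CONCLUSION

The identifiability of the iVAE rests on three facts. The noise can be removed, a distribution has only one density with respect to another, and a minimal statistic does not lie in a hyperplane. The geometry of the mixing function plays no role. Passing from an affine map to a permutation takes a further argument, for which continuity is enough.

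## References

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. In *NeurIPS*.

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439.

Hyvärinen, A., Sasaki, H., and Turner, R. E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *AISTATS*. arXiv:1805.08651.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Khemakhem, I., Kingma, D. P., Monti, R. P., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*. arXiv:1907.04809.

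Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. In *NeurIPS*. arXiv:2206.10044.

Lachapelle, S., Rodríguez López, P., Sharma, Y., Everett, K., Le Priol, R., Lacoste, A., and Lacoste-Julien, S. (2022). Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. In *CLeaR*. arXiv:2107.10098.

Lachapelle, S., Rodríguez López, P., Sharma, Y., Everett, K., Le Priol, R., Lacoste, A., and Lacoste-Julien, S. (2024). Nonparametric partial disentanglement via mechanism sparsity: Sparse actions, interventions and sparse temporal dependencies. arXiv:2401.04890.

Sahani, M. (2026). Sufficient conditions for the identifiability of exponential-family recognition-parametrised models. arXiv:2612.49199.

Squires, C. and Ravikumar, P. (2026). A unifying framework for unsupervised concept extraction. arXiv:2604.24936.

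Xi, Q. and Bloem-Reddy, B. (2023). Indeterminacy in generative models: Characterization and strong identifiability. In *AISTATS*. arXiv:2206.00801.

---

# Supplementary Material

## A PROOFS

### A.1 Proof of Theorem 1

#### A.1.1 Main steps of the proof

Step I shows that the two models have the same noise-free distributions. Step II writes each of these as a density with respect to the first, which gives (3). Step III observes that a singular $A$ would confine $T(z)$ to a hyperplane.

#### A.1.2 Proof

**Step I.** Let $\mu_l$ be the distribution of $f(z)$ given $u_l$, with characteristic function $\varphi_l$. The observed distributions agree, so $\varphi_l\varphi_\varepsilon=\tilde\varphi_l\varphi_\varepsilon$. By (i), the continuous functions $\varphi_l$ and $\tilde\varphi_l$ agree on a dense set, hence everywhere. Thus $\mu_l=\tilde\mu_l$ for $0\le l\le nk$.

**Step II.** By (2), there is a constant $b_l$ such that

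$$p(z\mid u_l)=e^{\langle L_l,T(z)\rangle+b_l}\,p(z\mid u_0).$$

Using (ii), put $S=T\circ f^{-1}$, so that $T(z)=S(f(z))$. Integrating over $\{z:f(z)\in B\}$ gives

$$\mu_l(B)=\int_B e^{\langle L_l,S\rangle+b_l}\,d\mu_0\qquad\text{for every Borel set }B .$$

The second model gives the same formula with $\tilde L_l,\tilde S,\tilde b_l$ and, by Step I, with the same two measures. Densities are unique almost everywhere, so the two exponents agree. Collecting them over $l=1,\dots,nk$,

$$L^{\top}S+b=\tilde L^{\top}\tilde S+\tilde b\qquad\mu_0\text{-almost everywhere}.$$

By (iv), this is (3) with $A=L^{-\top}\tilde L^{\top}$ and $c=L^{-\top}(\tilde b-b)$.

**Step III.** Suppose $\alpha^{\top}A=0$, where $\alpha=(\alpha_1,\dots,\alpha_n)$ and $\alpha_i\in\mathbb R^k$. Then (3) gives $\sum_i\langle\alpha_i,T_i(z_i)\rangle=\langle\alpha,c\rangle$ almost surely. The $z_i$ are independent given $u_0$, so by Fubini's theorem each term is almost surely constant. By (iii), $\alpha=0$. Hence $A$ is invertible.

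Finally, suppose that both models are continuous. Every open ball centred in $\mathcal X$ has a nonempty open preimage under $f$, and so has positive $\mu_0$-measure. The points where (3) holds are therefore dense in $\mathcal X\cap\tilde{\mathcal X}$, and (3) extends to this set by continuity. ∎

#### A.1.3 Understanding the assumptions

We check that nothing has been lost relative to the statement of Khemakhem et al. (2020).

**Assumptions (i), (ii) and (iv).** These are the original ones. In (i), "almost everywhere" refers to the frequency space $\mathbb R^d$, as it does in the original proof. Injectivity of $\tilde f$ is part of the original model class.

**Assumption (iii).** The original asks that the components of $T_i$ be differentiable almost everywhere and linearly independent on every set of positive measure. Its appendix requires $k$ to be minimal throughout. It also uses the independence in the "strongly exponential" form, which says that no nonzero combination of the components is constant on a set of positive measure.

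Either of these two conditions implies our (iii). For the second this is immediate. For the first, an almost surely constant combination would make one component an affine function of the others, and $k$ could be lowered.

Constants do have to be counted in this way. Take $n=d=k=1$, identity mixing and standard Gaussian base densities, with $T\equiv1$, $\lambda(u)=u$, $\tilde T(z)=z$ and $\tilde\lambda\equiv0$. The observed distributions agree, but (3) forces $A=0$.

**The null set.** Take again $n=d=k=1$ and identity mixing, with the Gaussian location family $T(z)=z$. Let the second model differ only in that $\tilde T(0)=1$. Both models satisfy all the original assumptions and have the same observed distributions. Away from $0$, equation (3) forces $A=1$ and $c=0$, so it fails at $0$.

Thus the conclusion for every $x$ needs some regularity, and continuity of the statistics supplies it. The other conditions in our definition of a continuous model are implicit in the original proof, which takes logarithms of the base densities and differentiates the mixing functions and their inverses.

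### A.2 Proof of Theorem 2

#### A.2.1 Main steps of the proof

Some combination of the components of $T_i$ has a local extremum. Step I uses it to find a statistic of the second model that depends only on $z_i$. Step II passes from this statistic to the coordinate underlying it.

We use the fact that a function of one real variable has at most countably many local extreme *values*. Indeed, each of them is its maximum or minimum over an interval with rational endpoints. Extrema need not be strict.

#### A.2.2 Proof

By (2.i), $v=\tilde f^{-1}\circ f$ is a homeomorphism between the open sets $\mathcal Z$ and $\tilde{\mathcal Z}$. Theorem 1 gives

$$T(z)=A\,\tilde T(v(z))+c\qquad\text{for all }z\in\mathcal Z. \tag{4}$$

Since $A$ is invertible, every linear combination $g$ of the components of $\tilde T\circ v$ has the form $g(z)=\text{const}+\sum_j\langle\gamma_j,T_j(z_j)\rangle$. By (2.ii):

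$(*)$ *If such a $g$ is constant on a segment of positive length parallel to the $j$-th axis, then $\gamma_j=0$.*

Fix $i$, and call the sets $\{z\in\mathcal Z:z_i=r\}$ *slices*. They are connected.

**Step I.** There are $\alpha\ne0$ and $r<r'$ such that $t=\langle\alpha,T_i\rangle$ satisfies $t(r)=t(r')$. If $k\ge2$, take any $r<r'$ and choose $\alpha$ orthogonal to $T_i(r)-T_i(r')$. If $k=1$, note that a continuous function on an interval that is not strictly monotonic is not injective. It follows that $t$ has a local extremum at some $s\in(r,r')$.

By (4),

$$t(z_i)=\text{const}+\sum_{a=1}^n h_a(v_a(z)),$$

where $h_a$ is a linear combination of the components of $\tilde T_a$. By (2.ii), $t$ is not constant, so we can fix an index $a$ for which $g=h_a\circ v_a$ is not constant.

The left side has a local extremum at every point $z$ of the slice $z_i=s$. Since $v$ is a homeomorphism between open sets, $w\mapsto\sum_b h_b(w_b)$ has a local extremum at $v(z)$. Varying $w_a$ alone shows that $h_a$ has one at $v_a(z)$.

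Hence $g$ takes at most countably many values on this slice. As $g$ is continuous and the slice is connected, $g$ is constant there. By $(*)$, $g$ depends only on $z_i$ throughout $\mathcal Z$.

**Step II.** Let $H$ be any slice. By Step I, $h_a$ is constant on the interval $v_a(H)$. If this interval contained a nonempty open interval $J$, then $g$ would be constant on the nonempty open set $v_a^{-1}(J)$. By $(*)$ it would be constant everywhere, contrary to its choice. So $v_a(H)$ is a point, which means that $v_a$ depends only on $z_i$.

Set $\pi(i)=a$. Since $v_a$ is not constant, it cannot also be a function of a different coordinate alone. Thus $\pi$ is injective, hence a permutation. Applying $(*)$ to the components of $\tilde T_{\pi(i)}\circ v_{\pi(i)}$ shows that block row $\pi(i)$ of $A^{-1}$ vanishes outside block column $i$. Therefore $A^{-1}$, and with it $A$, is a block permutation matrix. ∎

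## B REMARKS ON PREVIOUS WORK

### B.1 Previous proofs of affine identifiability

The table compares our proof of Theorem 1 with the closest earlier ones. Each of them also removes the noise, or assumes that this can be done.

| Proof | How the models are compared | Factor to cancel | Why $A$ is invertible |
|---|---|---|---|
| Khemakhem et al. (2020), Theorem 1 | Densities on the image of $f$ | Volume of a rectangular Jacobian | Lemma selecting points with independent derivatives, then stacked Jacobians |
| Lachapelle et al. (2022, 2024), Theorem 4 | Images shown equal, then transport along the diffeomorphism $\tilde f^{-1}\circ f$ | Jacobian determinant | Lemma selecting points with independent differences, then stacked differences |
| Xi and Bloem-Reddy (2023), Lemma 2.1 and Proposition 4.3 | Images assumed equal, then transport along the Borel automorphism $\tilde f^{-1}\circ f$ | Radon–Nikodym factor | Rank condition assumed for both models |
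| This paper | Densities with respect to $\mu_0$ | None | A left null vector contradicts minimality |

The two middle results also have narrower hypotheses in some respects. Lachapelle et al. (2022) take Gaussian noise and the same sufficient statistic in both models, and Xi and Bloem-Reddy take a common base measure. Squires and Ravikumar (2026) extend the latter framework to stochastic mixing, again through maps between latent spaces.

Several of our ideas come from earlier work. Step I is the Fourier argument of Khemakhem et al., applied to measures as in Lachapelle et al. The fact that log-density ratios across conditions are affine in the sufficient statistics underlies time-contrastive learning (Hyvärinen and Morioka, 2016). Xi and Bloem-Reddy use the invariance of such ratios without smoothness, and state the conclusion almost everywhere. Lachapelle et al. observed that minimality can replace differentiability of $T$.

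Taking a member of an exponential family as its reference measure is classical, as is the uniqueness argument in Steps II and III (Barndorff-Nielsen, 1978; Brown, 1986). Sahani (2026) uses the same hyperplane form of minimality for a different class of models.

### B.2 Previous proofs of identifiability up to permutation

For $k\ge2$, Khemakhem et al. build on Hyvärinen et al. (2019). They differentiate (4) twice and analyse the rank of the resulting linear system. For $k=1$, they study the set on which a statistic is extremal and compute its codimension as a submanifold.

The idea of looking at an extremum in our proof of Theorem 2 is taken from that second argument. We add two observations: a suitable extremum always exists when $k\ge2$, and counting extreme values can replace the differential geometry. Non-smooth mixing functions were treated earlier by Kivva et al. (2022), for piecewise affine maps and Gaussian mixture priors, by different methods.
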